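# Scaling Limits of Subspace Estimation with Missing Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Eldar and Lu showed that, in high dimensions, the performance of Oja's method, GROUSE and PETRELS on incomplete streaming data follows deterministic ordinary differential equations (ODEs), with an error of order $1/\sqrt n$. We give one short proof of these results for all three algorithms. Once the pattern of missing entries is fixed, each step is an ordinary least-squares regression, whose second moments can be computed exactly. Read row by row, the resulting formulas show that the iterates stay incoherent. Projected onto the true subspace, they give the ODEs. The same elementary stability lemma completes both steps. The error bound holds for the supremum over a finite time interval and in every $L^p$ with $p<\infty$.

## I. Introduction

Many signal processing systems must learn a low-dimensional subspace from vectors that arrive one at a time with many entries missing. Oja's method [2], GROUSE [3] and PETRELS [4] are standard algorithms for this task. Wang, Eldar and Lu [1] determined their exact behavior as the ambient dimension $n$ grows: on the time scale $k=nt$, the overlap between the estimate and the true subspace converges to the solution of an ODE.

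The proof in [1] uses sixteen lemmas. It analyzes the update of each algorithm separately and propagates incoherence through fourth-moment recursions. It then obtains the limit by a tightness argument and the rate by a separate coupling. We reprove all three theorems of [1] with three simplifications.

1. *Exact moments before averaging the mask.* Given the mask, the noise contributes nothing to the correlation between the least-squares coefficients and the residual. This gives exact formulas with bounded coefficients, valid whether or not the iterate is incoherent.

2. *One update for three algorithms.* An Oja step is a GROUSE rotation through a slightly different angle, as observed by Balzano [5]. Only scalar functions need to be expanded, and the resulting update also covers PETRELS.

3. *One stability lemma, used twice.* Applied to a row of the iterate, it gives incoherence. Applied to the deviation from the ODE, it gives the limit and its rate together. Tightness, couplings and fourth-moment recursions are not needed.

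Beyond textbook facts, the only result we quote is Burkholder's martingale inequality [6].

Section II describes the model and the algorithms. Section III states the theorems and discusses earlier work, and Section IV records two consequences. The proof is in Section V, with two routine lemmas verified in the Supplementary Materials at the end.

*Notation:* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Increments are $\Delta Y_k=Y_{k+1}-Y_k$, and $\mathbb E_k$ denotes expectation given the history $\mathcal F_k$ before sample $k$. A horizon $T$ is fixed, and $k\le nT$. Constants $C$ may depend on $T$, $p$ and the fixed parameters, but not on $n$, $k$ or a row index. For deterministic $b$,
$$Y=\mathcal O(b)\quad\text{means}\quad \|Y\|_p\le C_p\,b\ \text{ for every } p<\infty .$$
Hölder's inequality gives $\mathcal O(b)\,\mathcal O(b')=\mathcal O(bb')$, and conditional expectations preserve $\mathcal O(b)$.

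## II. Problem Formulation and the Three Algorithms

### A. Observation Model

Let $U\in\mathbb R^{n\times d}$ be deterministic with $U^\top U=I$, where $d$ is fixed. At step $k$ we observe a mask $\Omega_k=\operatorname{diag}(v_{k,1},\dots,v_{k,n})$, with $v_{k,i}\in\{0,1\}$, and the vector
$$y_k=\Omega_k s_k,\qquad s_k=Uc_k+a_k. \tag{1}$$

Let $X_k\in\mathbb R^{n\times d}$ be the current estimate, and put $Z_k=X_k^\top\Omega_kX_k$. Each algorithm updates only on the event $\mathcal A_k=\{\lambda_{\min}(Z_k)>\epsilon\}$, where $\epsilon>0$ is fixed. Let $B_k=Z_k^{-1}$ on $\mathcal A_k$ and $B_k=0$ otherwise. The least-squares coefficients and the residual are
$$w_k=B_kX_k^\top y_k,\qquad r_k=y_k-\Omega_kX_kw_k. \tag{2}$$
On $\mathcal A_k$ we have $X_k^\top r_k=0$. Off $\mathcal A_k$ we have $w_k=0$.

### B. Oja's Method

Start with $X_0^\top X_0=I$. Imputing the missing entries of $y_k$ gives the vector $X_kw_k+r_k$, and the update with step size $\tau_k\ge0$ is
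$$\widetilde X_k=X_k+\tfrac{\tau_k}{n}(X_kw_k+r_k)w_k^\top,\qquad X_{k+1}=\widetilde X_k(\widetilde X_k^\top\widetilde X_k)^{-1/2}. \tag{3}$$

### C. GROUSE

Again $X_0^\top X_0=I$. With $\bar w_k=w_k/|w_k|$, $\bar r_k=r_k/|r_k|$ and $\theta_k=\tau_k|r_k||w_k|/n$, the update is
$$X_{k+1}=X_k+\big[(\cos\theta_k-1)X_k\bar w_k+\sin\theta_k\,\bar r_k\big]\bar w_k^\top. \tag{4}$$
If $\theta_k=0$, then $X_{k+1}=X_k$. The columns remain orthonormal.

### D. PETRELS

The simplified version studied in [1] starts from $R_0=\frac\delta nI$ with $\delta>0$. On $\mathcal A_k$ it sets
$$X_{k+1}=X_k+r_kw_k^\top R_k,\qquad R_{k+1}^{-1}=\gamma R_k^{-1}+\alpha w_kw_k^\top. \tag{5}$$
Here $\gamma$ is a discount factor and $\alpha$ is the subsampling ratio. The pseudocode in [1] writes the second equation in Sherman–Morrison form.

## III. Main Results: Scaling Limits

### A. Performance Metric

Define
$$K_k=U^\top X_k,\qquad W_k=X_k^\top X_k,\qquad Q_k=K_kW_k^{-1/2}. \tag{6}$$
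The singular values of $Q_k$ are the cosines of the principal angles between the estimated and true subspaces.

We track a *state* $\xi_k$ of fixed dimension. For Oja's method and GROUSE, $W_k=I$ and $\xi_k=Q_k=K_k$. For PETRELS, $\xi_k=(A_k,K_k,W_k)$, where $A_k=(nR_k)^{-1}$.

### B. The Limit Theorems

Let $u_i$ and $x_{k,i}$ denote the $i$th rows of $U$ and $X_k$. We make the following assumptions.

- **(A.1)** The entries of $a_k$ are i.i.d., with mean zero and variance $\sigma^2$. Each of their moments is bounded uniformly in $n$ and $k$.
- **(A.2)** The vector $c_k$ has mean zero and diagonal covariance $\Lambda^2$. Its moments are bounded in the same sense.
- **(A.3)** The $v_{k,i}$ are i.i.d. Bernoulli with mean $\alpha>\epsilon$. The objects $X_0$, $a_k$, $c_k$, $\Omega_k$ ($k\ge0$) are mutually independent.
- **(A.4)** The target and the initial estimate are incoherent: $\sum_i(|u_i|^4+|x_{0,i}|^4)\le C/n$.
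- **(A.5)** The state $\xi_0$ converges in probability to a deterministic $\xi(0)$, and $W_0\succeq\rho I$ for a constant $\rho>\epsilon/\alpha$.
- **(A.6)** For Oja's method and GROUSE, $\tau_k=\tau(k/n)$, where $\tau\ge0$ is bounded and Riemann integrable on $[0,T]$. For PETRELS, $\gamma=1-\mu/n$ with $\mu>0$.

These are the assumptions of [1], with two tacit conventions made explicit.

First, for orthonormal $X_0$ we take $\rho=1$, and (A.5) says only that $Q_0\to Q(0)$, as in [1]. For an unnormalized start of PETRELS a condition on $W_0$ is unavoidable, since no update ever occurs if $W_0\preceq\epsilon I$.

Second, [1] states only that $\tau$ is bounded, but some regularity is necessary. If $\tau$ equals $1$ on the rationals and $2$ elsewhere, the algorithm runs with step $1$ and the ODE with step $2$. (All ODEs are read in integral form.) Section IV covers arbitrary bounded step sizes.

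**Theorem 1 (Oja's method and GROUSE).** *Under (A.1)–(A.6), the process $Q_{\lfloor nt\rfloor}$ converges uniformly on $[0,T]$ in probability, and hence weakly, to the unique solution, started at $Q(0)$, of*
$$\frac{dQ}{dt}=\tau(t)\Big[\alpha\Lambda^2Q-\frac{\sigma^4\tau(t)}2\,Q-\Big(1+\frac{\sigma^2\tau(t)}2\Big)\alpha\,QQ^\top\Lambda^2Q\Big]. \tag{7}$$

For the next theorem, define the following functions of $(K,W)$:
$$H=W^{-1}K^\top,\qquad N=\alpha(I-KH)\Lambda^2H^\top,\qquad S=\alpha H\Lambda^2H^\top+\sigma^2W^{-1}. \tag{8}$$

**Theorem 2 (PETRELS).** *Under (A.1)–(A.6), the process $\xi_{\lfloor nt\rfloor}$ converges in the same sense to the unique solution, started at $\xi(0)$, of*
$$\frac{dA}{dt}=S-\mu A,\qquad \frac{dK}{dt}=NA^{-1},\qquad \frac{dW}{dt}=\sigma^2A^{-1}SA^{-1}. \tag{9}$$
*Likewise, $Q_{\lfloor nt\rfloor}$ converges to $Q(t)=K(t)W(t)^{-1/2}$.*

The right-hand sides of (9) are the functions $J_1,J_2,J_3$ of [1]. The two terms of $J_2$ that contain $\sigma^2$ cancel.

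To state the rate, let $\omega_n=\int_0^T|\tau(t)-\tau(\lfloor nt\rfloor/n)|\,dt$, and let $\omega_n=0$ for PETRELS. By (A.6), $\omega_n\to0$.

**Theorem 3 (Finite-sample bound).** *Under (A.1)–(A.6), for each of the three algorithms and each $1\le p<\infty$,*
$$\Big\|\sup_{t\le T}\big|Q_{\lfloor nt\rfloor}-Q(t)\big|\Big\|_p\le C\Big(\|\xi_0-\xi(0)\|_p+\frac1{\sqrt n}+\omega_n\Big). \tag{10}$$
*The constant depends on $\tau$ only through an upper bound for it.*

We have $\omega_n\le C/\sqrt n$ whenever $\tau$ has bounded variation or is Hölder continuous of order $1/2$. Taking $p=1$ and an initial error of order $1/\sqrt n$ then gives the bound $C(T)/\sqrt n$ of [1, Theorem 3], now with the supremum inside the expectation.

### C. Related Work

The limits and their rate are due to Wang, Eldar and Lu [1], following analyses of the fully observed case [8], [9]. The survey [7] also discusses them. We know of no other complete proof for missing data. From [1] we retain the plan of showing that incoherence persists, the form of the drift bound for one row, and the lower bounds on $A_k$ and $W_k$.

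The equivalence of Oja and GROUSE steps is due to Balzano [5], and we rederive the version we need. That least-squares coefficients and residuals are uncorrelated under white noise is classical.

Lemma 1 is an $L^p$ form of the martingale and Grönwall argument that goes back to Kurtz [10]. Warnke [11] gives a short account of that method. It includes the device, used below, of letting the random process show that the ODE stays in its domain. Coordinatewise Grönwall arguments are used to prove delocalization of stochastic gradient descent in [12] and [13].

The general limit theorems for stochastic gradient descent do not directly give Theorems 1–3. The theorem of [14] assumes that the drift closes asymptotically, which is the main point to be proved here. The theorem of [12] concerns losses that depend on the data through a few linear projections, whereas our updates also involve the random matrix $X_k^\top\Omega_kX_k$.

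## IV. Implications of the Proof

*1. Arbitrary step sizes.* Fix $n$ and any deterministic steps $\tau_k\in[0,C]$. The schedule $t\mapsto\tau_{\lfloor nt\rfloor}$ satisfies (A.6) and has $\omega_n=0$ at this $n$. So (10) holds without its last term, and with no regularity assumption, when the ODE is driven by the steps actually taken.

*2. Weaker incoherence.* Let $X_0$ be orthonormal, and replace $C/n$ in (A.4) by $\kappa_n^2$, where $n^{-1/2}\le\kappa_n\to0$. In Lemma 5 below we then have $\sum_ib_i^2\le C$ and $\sum_ib_i^4\le C\kappa_n^2$. The rest of the proof is unchanged, with $\kappa_n$ in place of $n^{-1/2}$. Thus the limits hold as soon as the largest row norms of $U$ and $X_0$ tend to zero.

## V. Derivation of the ODEs and Proof of the Theorems

Until the last step we condition on $X_0$. No constant depends on its value. For PETRELS we assume $n\ge2\mu$, which loses nothing because the left-hand side of (10) is bounded.

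### A. Preliminaries

Let $D_1,\dots,D_m$ be martingale differences in a Euclidean space of fixed dimension. For $p\ge2$, Burkholder's inequality [6], combined with those of Doob and Minkowski, states that
$$\Big\|\max_{j\le m}|D_1+\dots+D_j|\Big\|_p\le C_p\Big(\sum_j\|D_j\|_p^2\Big)^{1/2}. \tag{11}$$

**Lemma 1 (Stability).** *Let $(e_k)_{k\le nT}$ be an adapted process of fixed dimension, with $e_0$ deterministic. Suppose that, for some numbers $\eta_k\ge0$ and every $p\ge2$,*
$$\Delta e_k=\mathcal O(1/n),\qquad \|\mathbb E_k\Delta e_k\|_p\le\frac{C_p}n\big(\|e_k\|_p+\eta_k\big).$$
*Then $\max_k|e_k|=\mathcal O\big(|e_0|+n^{-1/2}+\frac1n\sum_k\eta_k\big)$.*

The proof is in Section S-I.

Next we locate the state. For PETRELS, (5) and $X_k^\top r_kw_k^\top=0$ give
$$n\Delta A_k=\alpha w_kw_k^\top-\mu\mathbf 1_{\mathcal A_k}A_k,\qquad n\Delta W_k=\frac{|r_k|^2}{n}A_k^{-1}w_kw_k^\top A_k^{-1}. \tag{12}$$
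Hence $W_k\succeq\rho I$ and $A_k\succeq\gamma^kA_0\succeq\nu I$, where $\nu=e^{-2\mu T}/\delta$. Also $K_k^\top K_k\preceq W_k$, because $UU^\top\preceq I$. So $\xi_k$ always lies in
$$\mathcal D=\{(A,K,W):\ A\succeq\nu I,\ \ W\succeq\rho I,\ \ K^\top K\preceq W\}.$$
For the other two algorithms, $\xi_k$ lies in $\mathcal D=\{Q:\|Q\|\le1\}$. Write $f(\xi,\tau)$ for the right-hand side of (7) or (9).

**Lemma 2.** *The set $\mathcal D$ is closed and convex. The function $f$ is Lipschitz in $(\xi,\tau)$ for $\xi\in\mathcal D$ and bounded $\tau$. For PETRELS, $KW^{-1/2}$ is also Lipschitz on $\mathcal D$.*

This is checked by differentiation in Section S-II.

### B. Exact Moments of One Regression

We now drop the index $k$ where possible. By (2), $w=Ls$ and $r=Ps$, where
$$L=BX^\top\Omega,\qquad P=\Omega-\Omega XBX^\top\Omega .$$
Since $\Omega^2=\Omega$ and $BZB=B$, we have
$$P=P^\top=P^2,\qquad LL^\top=B,\qquad PL^\top=0. \tag{13}$$
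As $\|B\|\le1/\epsilon$, both $L$ and $\widehat H:=LU$ have norm at most $\epsilon^{-1/2}$, whatever $X$ and $\Omega$ may be.

**Lemma 3.** *We have*
$$\mathbb E_k[rw^\top\mid\Omega]=\Omega(U-X\widehat H)\Lambda^2\widehat H^\top, \tag{14}$$
$$\mathbb E_k[ww^\top\mid\Omega]=\widehat H\Lambda^2\widehat H^\top+\sigma^2B. \tag{15}$$
*Moreover, uniformly over deterministic unit vectors $z\in\mathbb R^n$,*
$$w=\mathcal O(1),\qquad z^\top r=\mathcal O(1),\qquad |r|^2/n=\alpha\sigma^2+\mathcal O(n^{-1/2}). \tag{16}$$

*Proof.* The vector $s$ is independent of $(\mathcal F_k,\Omega)$, and $\mathbb E\,ss^\top=\Sigma:=U\Lambda^2U^\top+\sigma^2I$. The two conditional expectations are therefore $P\Sigma L^\top$ and $L\Sigma L^\top$. By (13), these equal (14) and (15).

Let $M$ be a matrix determined by $(X,\Omega)$, with at most $d$ rows and $\|M\|\le C$. Applying (11) to $Ma=\sum_ia_iM_{\cdot i}$, conditionally on $M$, shows that $Ma=\mathcal O(1)$. Hence $Ms=\mathcal O(1)$ too. The choices $M=L$ and $M=z^\top P$ give the first two claims of (16). The choices $M=B^{1/2}X^\top\Omega$ and $M=U^\top\Omega$ give
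$$|r|^2=|\Omega s|^2-|B^{1/2}X^\top\Omega s|^2=\sum_iv_ia_i^2+\mathcal O(1).$$
By (11), the last sum is $n\alpha\sigma^2+\mathcal O(\sqrt n)$. ∎

### C. A Common Form of the Updates

Set $(G,\beta)=(\tau_kI,\ \alpha\sigma^2\tau_k^2/2)$ for Oja's method and GROUSE, and $(G,\beta)=(A_k^{-1},0)$ for PETRELS. In every case $G$ is $\mathcal F_k$-measurable, and $\|G\|$, $\beta$ and $\beta\|X\|$ are bounded by a constant.

**Lemma 4.** *Uniformly over deterministic unit vectors $z\in\mathbb R^n$,*
$$n\,z^\top\Delta X=z^\top rw^\top G-\beta\,z^\top Xww^\top+\mathcal O(n^{-1/2}). \tag{17}$$
*In particular, by (16), $z^\top\Delta X=\mathcal O(1/n)$.*

*Proof.* For PETRELS this is (5), with no error term.

For the other two algorithms, put $\phi=\tau_k|r||w|/n$ and $h=\tau_k|w|^2/n$. If $\phi=0$, neither algorithm moves. Otherwise, the matrix $\widetilde X$ in (3) agrees with $X$ on $\bar w^\perp$, and
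$$\widetilde X\bar w=(1+h)X\bar w+\phi\,\bar r .$$
This vector is orthogonal to the image of $\bar w^\perp$, so the normalization in (3) only rescales it to unit length. Thus Oja's step is (4) with $\theta=\arctan\frac{\phi}{1+h}$, while GROUSE has $\theta=\phi$.

In both cases $0\le\theta\le\phi$ and $\phi-\theta\le\phi h+\phi^3/3$. It follows that
$$|\sin\theta-\phi|\le\phi\,(h+\phi^2),\qquad |1-\cos\theta-\phi^2/2|\le\phi^2(h+\phi^2).$$
By (16), $h+\phi^2=\mathcal O(1/n)$. Substituting in (4) gives
$$n\Delta X=\big(1+\mathcal O(\tfrac1n)\big)\,\tau_k\,rw^\top-\big(1+\mathcal O(\tfrac1n)\big)\,\frac{\tau_k^2|r|^2}{2n}\,Xww^\top,$$
where the two prefactors are scalars. This also holds when $\phi=0$. Multiply by $z^\top$ and use (16). ∎

### D. First Use of Stability: Incoherence

**Lemma 5.** *Let $b_i=|x_{0,i}|+|u_i|+n^{-1/2}$. Then $x_{k,i}=\mathcal O(b_i)$, and the $n\times2d$ matrix $V=[\,U\ \ X_k\,]$ satisfies*
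$$V^\top V=\mathcal O(1),\qquad V^\top\Omega_kV=\alpha V^\top V+\mathcal O(n^{-1/2}). \tag{18}$$

*Proof.* Row $i$ of (14) has norm at most $C(|u_i|+|x_{k,i}|)$, and (15) has norm at most $C$. Taking $z$ in Lemma 4 to be the $i$th coordinate vector, we get
$$\Delta x_{k,i}=\mathcal O(1/n),\qquad \|\mathbb E_k\Delta x_{k,i}\|_p\le\frac{C_p}n\big(\|x_{k,i}\|_p+|u_i|+n^{-1/2}\big).$$
Lemma 1 gives $x_{k,i}=\mathcal O(b_i)$, so the $i$th row $V_i$ of $V$ is $\mathcal O(b_i)$.

By (A.4), $\sum_ib_i^4\le C/n$. By Cauchy–Schwarz, $\sum_ib_i^2\le C$, which bounds $V^\top V=\sum_iV_i^\top V_i$. Finally, since $\Omega_k$ is independent of $V$,
$$V^\top\Omega_kV-\alpha V^\top V=\sum_i(v_{k,i}-\alpha)V_i^\top V_i$$
is a sum of martingale differences of sizes $\mathcal O(b_i^2)$. By (11), it is $\mathcal O(n^{-1/2})$. ∎

### E. Derivation of the ODEs

By (18), $Z=\alpha W+\mathcal O(n^{-1/2})$. Since $\alpha W\succeq\alpha\rho I$, skipped steps are rare:
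$$\mathbf 1_{\mathcal A^c}\le\frac{\|Z-\alpha W\|}{\alpha\rho-\epsilon}=\mathcal O(n^{-1/2}).$$
Since $BZ=\mathbf 1_{\mathcal A}I$, we also have
$$B-(\alpha W)^{-1}=\big[B(\alpha W-Z)-\mathbf 1_{\mathcal A^c}I\big](\alpha W)^{-1}=\mathcal O(n^{-1/2}).$$
Together with (18), this gives $\widehat H=BX^\top\Omega U=H+\mathcal O(n^{-1/2})$. Here and below, the functions in (8) are evaluated at $(K_k,W_k)$. Substituting in (14) and (15), using (18) again and averaging over $\Omega$, we obtain
$$\mathbb E_k[U^\top rw^\top]=N+\mathcal O(n^{-1/2}),\qquad \alpha\,\mathbb E_k[ww^\top]=S+\mathcal O(n^{-1/2}). \tag{19}$$

Now let $z$ in Lemma 4 range over the columns of $U$. This gives $\Delta K=\mathcal O(1/n)$ and
$$n\,\mathbb E_k\Delta K=NG-\frac\beta\alpha KS+\mathcal O(n^{-1/2}).$$
For Oja's method and GROUSE, $K=Q$ and $W=I$. The main term is then $\tau_kN-\frac12\sigma^2\tau_k^2QS$, which is the right-hand side of (7).

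For PETRELS the main term is $NA^{-1}$. The other two components of (9) follow by inserting (16), (19) and the bound on $\mathbf 1_{\mathcal A^c}$ into (12). This uses $A_k=\mathcal O(1)$, which holds because $0\preceq A_k\preceq A_0+\frac\alpha n\sum_{j<k}w_jw_j^\top$.

For all three algorithms we have therefore shown that
$$\Delta\xi_k=\mathcal O(1/n),\qquad n\,\mathbb E_k\Delta\xi_k=f(\xi_k,\tau_k)+\mathcal O(n^{-1/2}). \tag{20}$$

### F. Second Use of Stability: Proof of Theorems 1–3

For PETRELS, $f$ does not involve $\tau$, and we set $\tau\equiv0$. Let $\pi$ be the nearest-point projection onto $\mathcal D$. By Lemma 2, $f(\pi\xi,\tau)$ is globally Lipschitz in $\xi$. So the equation
$$\frac{d\xi}{dt}=f(\pi\xi,\tau(t))$$
has a unique solution $\xi(t)$ started at $\xi(0)$, and this solution is Lipschitz on $[0,T]$.

Put $e_k=\xi_k-\xi(k/n)$. Since $\pi\xi_k=\xi_k$, (20) gives $\Delta e_k=\mathcal O(1/n)$ and
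$$\mathbb E_k\Delta e_k=\int_{k/n}^{(k+1)/n}\big[f(\pi\xi_k,\tau_k)-f(\pi\xi(t),\tau(t))\big]\,dt+\mathcal O(n^{-3/2}).$$
The integrand has norm at most $C(|e_k|+1/n+|\tau(t)-\tau_k|)$. So Lemma 1 applies with
$$\eta_k=n^{-1/2}+n\int_{k/n}^{(k+1)/n}|\tau(t)-\tau_k|\,dt .$$
Between grid points, $\xi(t)$ moves by at most $C/n$. Averaging over $X_0$, we conclude that for every $1\le p<\infty$,
$$\Big\|\sup_{t\le T}|\xi_{\lfloor nt\rfloor}-\xi(t)|\Big\|_p\le C\big(\|\xi_0-\xi(0)\|_p+n^{-1/2}+\omega_n\big). \tag{21}$$

By (A.4), $\xi_0$ is bounded, so (A.5) and (A.6) make the right-hand side tend to zero. Thus $\xi(t)$ is a limit in probability of points of the closed set $\mathcal D$, and it belongs to $\mathcal D$. The projection never acts, and $\xi(t)$ solves (7) or (9). The solution is unique because $f$ is locally Lipschitz on a neighborhood of $\mathcal D$.

Finally, $Q$ is a Lipschitz function of $\xi\in\mathcal D$ by Lemma 2. Hence (21) proves Theorems 1, 2 and 3. ∎

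## VI. Conclusion

The scaling limits of Oja's method, GROUSE and PETRELS follow from the regression identities (14) and (15). Their coefficients are bounded for every iterate and every mask. The rows of the iterate can therefore be controlled before any concentration of the mask is known. The mask then concentrates, the drift closes, and the lemma that controlled the rows gives both the limit and its rate.

## Supplementary Materials

### S-I. Proof of Lemma 1

Let $b=|e_0|+n^{-1/2}+\frac1n\sum_k\eta_k$, and fix $p\ge2$. The martingale differences $\Delta e_j-\mathbb E_j\Delta e_j$ are $\mathcal O(1/n)$. By (11), the largest norm of their partial sums is $\mathcal O(n^{-1/2})$. Hence $g_k=\|\max_{j\le k}|e_j|\|_p$ satisfies
$$g_k\le Cb+\frac Cn\sum_{j<k}g_j .$$
By induction, $g_k\le Cb(1+C/n)^k\le Ce^{CT}b$. ∎

### S-II. Proof of Lemma 2

For (7), $f$ is a polynomial and $\mathcal D$ is compact and convex.

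For PETRELS, the condition $K^\top K\preceq W$ is equivalent to $\begin{pmatrix}I&K\\K^\top&W\end{pmatrix}\succeq0$, so $\mathcal D$ is closed and convex. It therefore suffices to bound derivatives on $\mathcal D$.

On $\mathcal D$ the matrix $Q=KW^{-1/2}$ has norm at most $1$. So $A^{-1}$, $W^{-1}$, $H=W^{-1/2}Q^\top$ and $KH=QQ^\top$ are bounded. Their differentials also have bounded coefficients:
$$d(A^{-1})=-A^{-1}\,dA\,A^{-1},\qquad d(W^{-1})=-W^{-1}\,dW\,W^{-1},$$
$$dH=W^{-1}(dK^\top-dW\,H),\qquad d(KH)=dK\,H+H^\top(dK^\top-dW\,H).$$
Apart from the linear term $-\mu A$, the function $f$ is a polynomial in the entries of these four matrices. So it is Lipschitz.

Lastly, $dQ=(dK-QY)W^{-1/2}$, where $Y=d(W^{1/2})$ solves $W^{1/2}Y+YW^{1/2}=dW$. In an eigenbasis of $W$, this equation gives $|Y|\le|dW|/(2\sqrt\rho)$. So $Q$ is Lipschitz as well. ∎
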